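# The worst-case error of mean selection for every covariance spectrum, to within $4\lambda_1/n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Select $n$ points, with repetition, from a finite multiset in $\mathbb{R}^d$ so that their average is as close as possible to the mean. Let $Q(\Sigma,n)$ be the supremum of the resulting squared error over all multisets with covariance matrix $\Sigma\ne0$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$. For every $\Sigma$ and every $n$ we give a formula for $Q(\Sigma,n)$ with additive error at most $4\lambda_1/n$. Its relative error tends to zero, uniformly in $n$, as $\operatorname{tr}\Sigma/\lambda_1\to\infty$. For large budgets it says that $nQ(\Sigma,n)$ equals $\sum_i \lambda_i/(1+\sqrt{\lambda_i/\lambda_1})$ up to $O(\lambda_1)$, whereas independent sampling gives $\sum_i\lambda_i$. For whitened data we prove that $Q(I_d,n)=(d+1-n)/n$ for $n\le(d+1)/4$, and that $nQ(I_d,n)\to d/2$ in every fixed dimension. The upper bounds are existence results. They rest on a rounding inequality whose extremal cases have covariance matrices with prescribed eigenvalues, after a diagonal rescaling.

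Mathematics Subject Classification (2020). Primary 68Q32; Secondary 52A40, 15A42, 62H12.

Keywords. data selection, mean estimation, covariance spectrum, Maurey's lemma, randomized rounding.

## 1 Problem and context

Let $D\subset\mathbb{R}^d$ be a nonempty finite multiset with mean $\mu$ and covariance matrix $\Sigma_D$. Hanneke, Moran, Shlimovich and Yehudayoff [1, 2] compare the least mean squared distance to $D$, which is $L_D^*=\operatorname{tr}\Sigma_D$, with the least such loss at an average of $n$ data points. The latter is $L_D^*(n)=L_D^*+q_n(D)$, where

$$q_n(D)=\min_{z_1,\dots,z_n\in D}\Big\|\frac1n\sum_{j=1}^n z_j-\mu\Big\|^2 .$$

Repetitions are unrestricted. Their Question 1 concerns $F(d,n)=\sup_D L_D^*(n)/L_D^*$.

The benchmark is Maurey's argument [9]: $n$ independent draws have expected squared error exactly $\operatorname{tr}\Sigma_D/n$. In low dimension, deliberate selection improves on this by a factor approaching two. Indeed $F(d,n)=2n/(2n-1)$ on the line [2], in the plane (Petkov [3]), and for $d\le3$ (Huang [5]). In high dimension the worst-case gain disappears. The limit $\Lambda_d=\lim_n n(F(d,n)-1)$ equals $1/2$ only for $d\le4$, and $1-\Lambda_d\sim(27/(4d))^{1/3}$ [6, 7, 8]. We quote [5]–[8] from Borodow's account [4].

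These results describe the worst dataset of a given dimension. They leave open which feature of the data decides whether selection helps. We show that, when $\operatorname{tr}\Sigma_D/\|\Sigma_D\|$ is large, the guaranteed gain is an explicit function of the covariance spectrum.

For a positive semidefinite $\Sigma\neq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, put

$$Q(\Sigma,n)=\sup\{q_n(D):\ \Sigma_D=\Sigma\},$$

so that $F(d,n)=1+\sup_\Sigma Q(\Sigma,n)/\operatorname{tr}\Sigma$. For $0<\theta\le1$ define

$$\varphi_\theta(x)=\frac{\theta x}{1+\sqrt{1-\theta+\theta x}},\qquad b_n(\theta,u)=\frac1\theta\Big(1+\frac{u}{2n}\Big)^2-1,$$

$$\Psi(\Sigma,n)=\lambda_1\min_{0<\theta\le1}\ b_n\Big(\theta,\ \sum_{i=2}^d\varphi_\theta(\lambda_i/\lambda_1)\Big).$$

**Theorem 1.** *For every $d$, every positive semidefinite $\Sigma\ne0$ and every $n\ge1$,*

$$\Psi(\Sigma,n)\ \le\ Q(\Sigma,n)\ \le\ \Psi(\Sigma,n)+\frac{4\lambda_1}{n}.$$

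Since $\varphi_\theta(x)\ge\theta x/2$ on $[0,1]$, we have $\Psi\ge(\operatorname{tr}\Sigma-\lambda_1)/(2n)$. Hence $Q/\Psi\to1$, uniformly in $n$, as the effective rank $\operatorname{tr}\Sigma/\lambda_1$ grows. For large budgets the formula is governed by

$$S(\Sigma)=\sum_{i=1}^d\frac{\lambda_i}{1+\sqrt{\lambda_i/\lambda_1}} .$$

**Theorem 2.** *Put $S'=S(\Sigma)-\lambda_1/2$. If $n\ge d/2$, then $\Psi(\Sigma,n)=S'/n+S'^2/(4\lambda_1n^2)$. For fixed $\Sigma\ne0$,*

$$S(\Sigma)-\frac{\lambda_1}{2}\ \le\ \liminf_{n\to\infty}nQ(\Sigma,n)\ \le\ \limsup_{n\to\infty}nQ(\Sigma,n)\ \le\ S(\Sigma).$$

In $S(\Sigma)$ each eigenvalue is divided by a number between one and two, and the factor two belongs to the top eigenvalue. The table gives the limit of $nQ(\Sigma,n)/\operatorname{tr}\Sigma$ as $d\to\infty$ and $n/d\to\infty$. The value $1$ means that selection guarantees no gain over independent sampling.

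| spectrum | limit |
|---|---|
| $\lambda_i=1$ | $1/2$ |
| $\lambda_i=(d+1-i)/d$ | $10/3-4\ln2\approx0.561$ |
| $\lambda_1=1$, all others equal to a fixed $x\in(0,1]$ | $1/(1+\sqrt x)$ |
| $\lambda_i=i^{-\alpha}$, with fixed $0<\alpha\le1$ | $1$ |

The case $\Sigma=I_d$ says something about all datasets. By whitening (and Lemma 11 if $\Sigma_D$ is singular), $M(d,n):=Q(I_d,n)$ is the least constant such that every $D\subset\mathbb{R}^d$ has a selected average $\bar z$ with

$$(\bar z-\mu)(\bar z-\mu)^{\mathsf T}\preceq M(d,n)\,\Sigma_D .$$

Equivalently, one selection has loss ratio at most $1+M(d,n)$ for all linear images of $D$ at once. This is a deterministic counterpart of the covariance-dominated random selections in [3].

**Theorem 3.** *Let $d,n\ge1$. If $n\le(d+1)/4$, then $M(d,n)=(d+1-n)/n$, and a regular simplex attains this value. If $n\ge(d+1)/4$, then*

$$\Big(1+\frac d{4n}\Big)^2-1\ \le\ M(d,n)\ \le\ \Big(1+\frac{d+1}{4n}\Big)^2-1 .$$

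*For every fixed $d$, $\lim_{n\to\infty}nM(d,n)=d/2$.*

So for whitened data the asymptotic factor two of the planar theorem holds in every dimension.

As in [3], our random selections are biased. We first lower the weights of distant points, and then round the weights to integers. The rounding bound resembles Banaszczyk's theorem [10] that vectors in a centred ellipsoid have a signed sum whose squared norm is at most the sum of the squared semi-axes. Our bound adds a penalty that depends on the weights and on the positions within the ellipsoid. Sharp fixed-size rounding for vectors in a ball is studied by Tinarrage [11] and Pinasco [12], and the least variance with prescribed marginals, used in Section 3, appears in [12]. Our comparison of diagonal entries with eigenvalues is Schur's classical argument.

## 2 Reduction to a rounding problem

We use $q_n(P)$ and $\Sigma_P$ for any finitely supported law $P$. Both $Q$ and $\Psi$ are homogeneous in $\Sigma$ and unchanged by restriction to its range. We may therefore assume $\Sigma\succ0$ and $\lambda_1=1$. We shall use the identity

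$$n^2b_n(\theta,u)=\max_{t\in\mathbb{R}}\big(2nt+ut-\theta t^2-n^2\big),\qquad\text{attained at } t=\frac{2n+u}{2\theta}. \tag{1}$$

Fix $\theta\in(0,1]$ and write $\varphi=\varphi_\theta$. For $g>0$ and $0<h\le1$ put

$$\psi(g)=\sup_{x\ge0}\big(\varphi(x)-gx\big),\qquad a(h)=\frac\theta h+h-2,\qquad x(h)=\frac{a(h)^+}{h},\qquad g_*=\frac{\theta(4-\theta)}8 .$$

Here $a^+=\max(a,0)$. We have $0\le\psi<\infty$, because $0\le\varphi(x)\le\sqrt{\theta x}$. Also $3\theta/8\le g_*\le\theta/2$.

**Lemma 4** (Scalar identities).

1. *The function $\varphi$ is concave, with $\varphi(1)=\theta/2$ and $\varphi'(1)=g_*$. Hence $\psi(\varphi'(x))=\varphi(x)-x\varphi'(x)$ for $x>0$, and $\psi(g_*)=\theta^2/8$.*
2. *The functions $a(h)^+$ and $x(h)$ are nonincreasing, and $\varphi(x(h))=h\,x(h)=a(h)^+$.*
3. *$a(g_*)\le\frac{25}{24}\theta$.*

*Proof.* With $r=\sqrt{1-\theta+\theta x}$ we have $\varphi(x)=r-1+\theta/(1+r)$, so

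$$\varphi'(x)=\frac\theta2\Big(\frac{2+r}{(1+r)^2}+\frac{1-\theta}{r(1+r)^2}\Big).$$

This decreases in $r$, which gives part 1.

The monotonicity in part 2 follows from $a(h)=((1-h)^2-(1-\theta))/h$. The identity is trivial if $a(h)\le0$. If $a(h)>0$, then $\theta/h>1$ and $1-\theta+\theta x(h)=(\theta/h-1)^2$, so the denominator of $\varphi(x(h))$ is $\theta/h$.

Finally, $a(g_*)=\theta\big(\frac2{4-\theta}+\frac{4-\theta}8\big)\le\theta\big(\frac23+\frac38\big)$. □

Let $G\succ0$ be a $d\times d$ matrix with eigenvalues $g_1,\dots,g_d$, and write $\operatorname{tr}\psi(G)=\sum_j\psi(g_j)$. On the ellipsoid $\mathcal E=\{v:v^{\mathsf T}Gv\le\theta\}$ define the height

$$h(v)=\sqrt{\theta-v^{\mathsf T}Gv}\ \in[0,1].$$

**Definition.** Let $v_1,\dots,v_k\in\mathcal E$ and $y\in\mathbb{R}^k_{\ge0}$. A *certificate of cost $c$* for $(v,y)$ is a finitely supported random vector $K\in\mathbb{Z}^k_{\ge0}$ with $\mathbb{E}\sum_iK_iv_i=\sum_iy_iv_i$ and

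$$\mathbb{E}\Big\|\sum_i(K_i-y_i)v_i\Big\|^2\le2\sum_iy_i\big(1-h(v_i)\big)+c. \tag{2}$$

It is *balanced* if $\sum_iK_i=\sum_iy_i$ always holds.

**Lemma 5** (Reweighting). *Let $P$ have mean $0$ and covariance $\Sigma\preceq I$. There are $t>0$, support points $z_i$ with $v_i=z_i/\sqrt t\in\mathcal E$, and weights $y_i>0$ with sum $n$, such that any balanced certificate of cost $c$ for $(v,y)$ gives*

$$q_n(P)\le b_n\big(\theta,\ \operatorname{tr}(G\Sigma)+c\big).$$

*If $\theta=1$, these weights also satisfy $\sum_iy_i(1-h(v_i))\le\operatorname{tr}(G\Sigma)$.*

*Proof.* Let $Z$ have law $P=\{(z_i,p_i)\}$. For $t>0$ put

$$H_t(z)=\sqrt{(\theta-z^{\mathsf T}Gz/t)^+}.$$

The continuous function $t\,\mathbb{E}H_t(Z)$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. Choose $t$ where it equals $n$. Write $H=H_t(Z)$, put $y_i=tp_iH_t(z_i)$, and discard the points with $y_i=0$. Then

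$$\mathbb{E}H^2\ge\theta-\operatorname{tr}(G\Sigma)/t,\qquad \sum_iy_ih(v_i)=t\,\mathbb{E}H^2 .$$

For a unit vector $e$ we have $\langle e,\sum_iy_iz_i\rangle=t\operatorname{Cov}(H,\langle e,Z\rangle)$. Since $\Sigma\preceq I$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_iy_iz_i\Big\|^2\le t^2\operatorname{Var}H=t^2\,\mathbb{E}H^2-n^2 .$$

Each value of a balanced certificate is a selection of $n$ points. Adding the squared bias and the variance bound (2),

$$\begin{aligned}n^2q_n(P)&\le t^2\,\mathbb{E}H^2-n^2+t\big(2n-2t\,\mathbb{E}H^2+c\big)\\&\le2nt+\big(\operatorname{tr}(G\Sigma)+c\big)t-\theta t^2-n^2 .\end{aligned}$$

Now apply (1). For $\theta=1$, the last claim follows from $H(1-H)\le1-H^2\le Z^{\mathsf T}GZ/t$. □

## 3 Extremal rounding problems

It remains to find cheap certificates. We maximize the required cost over all weights and all vectors. At a maximum, a rescaled covariance matrix of an optimal rounding takes its nonzero eigenvalues from $G$.

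We treat two cases together. In the *free* case nothing is required of $\sum_iK_i$. In the *balanced* case $\sum_iy_i$ is an integer and the certificate must be balanced.

**Lemma 6** (Extremal configurations). *In either case, $(v,y)$ has a certificate with $K_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ whose cost is $0$ or has the form*

$$J=\sum_{i=1}^{\ell}\pi_i\,a(h_i),\qquad 0<\pi_i<1,\quad 0<h_i\le\sqrt\theta, \tag{3}$$

*for numbers with the following properties. Put $\sigma_i=\pi_i/h_i$, $s=\sum_i\sigma_i$ and $m=\sum_i\pi_i$. Let $\omega_i=0$ in the free case and $\omega_i=\sigma_i/s$ in the balanced case.*

1. *There are $c_{ij}\ge0$, for $i\le\ell$ and $j\le d$, with*
$$\sum_ic_{ij}\le1,\qquad\sum_jc_{ij}=1-\omega_i,\qquad\sum_jc_{ij}g_j=(1-\pi_i)h_i .$$
2. *In the balanced case, $\ell\le d+1$, the number $m$ is a positive integer, and*
$$\omega_i\sqrt{\theta-h_i^2}\le(1-\omega_i)\sqrt\theta .$$
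3. *In the balanced case, $J\le a(\min_jg_j)$ if $m=1$, and $J\le\theta s+\theta-3$ if $m\ge2$.*

In part 3 we use the formula for $a$ at any positive argument.

*Proof.* Since $h\le1$, we may select the integer parts of $y$ deterministically and round only the fractional parts. Let $\mathcal K=\{0,1\}^k$ in the free case. In the balanced case, let $\mathcal K$ be the slice of $\{0,1\}^k$ with the required coordinate sum. For $\pi\in\operatorname{conv}\mathcal K$ and $v\in\mathcal E^k$ define

$$R(\pi,v)=\min_{\mathbb{E}K=\pi}\mathbb{E}\Big\|\sum_i(K_i-\pi_i)v_i\Big\|^2,\qquad \mathcal J(\pi,v)=R(\pi,v)-2\sum_i\pi_i\big(1-h(v_i)\big),$$

where the minimum is over laws on $\mathcal K$.

For fixed $v$, the function $R(\pi,v)+\|\sum_i\pi_iv_i\|^2$ is the value of a linear program, so it is convex, piecewise affine and continuous in $\pi$. Also $R$ is Lipschitz in $v$, uniformly in $\pi$. Hence $\mathcal J$ attains its maximum, and the original data have a certificate of cost $\max\mathcal J$. From now on $(\pi,v)$ denotes a maximizer with the fewest fractional coordinates.

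*Independence.* Suppose $u\neq0$ is supported on the fractional coordinates, $\sum_iu_iv_i=0$, and, in the balanced case, $\sum_iu_i=0$. Then $\mathcal J(\pi+\tau u,v)$ is convex in $\tau$ and has an interior maximum, so it is constant. Moving $\tau$ until another coordinate becomes integral contradicts our choice. Thus the vectors with fractional weights are linearly independent in the free case, and affinely independent in the balanced case.

Delete the coordinates with $\pi_i\in\{0,1\}$. They do not affect $R$, and their contribution to $\mathcal J$ is nonpositive. If none remain, cost $0$ suffices. Otherwise label the remaining coordinates $1,\dots,\ell$ and call the reduced value $J$. Then $J\ge\max\mathcal J$, and the vectors $v_1,\dots,v_\ell$ still maximize the reduced objective for this fixed $\pi$.

*Stationarity.* Each $h_i=h(v_i)$ is positive. Otherwise, replacing $v_i$ by $(1-\varepsilon)v_i$ would gain a positive multiple of $\sqrt\varepsilon$ and lose only $O(\varepsilon)$.

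Let $V$ be the $\ell\times d$ matrix with rows $v_i^{\mathsf T}$. The covariance matrices of the admissible laws with mean $\pi$ form a polytope, and $R$ is the minimum of $\operatorname{tr}(V^{\mathsf T}CV)$ over its vertices $C$. So the objective is a minimum of finitely many smooth functions of $V$. At an interior maximum, some convex combination of the active gradients vanishes, since otherwise one direction would increase all active functions. The gradients are affine in $C$, and $\nabla h(v)=-Gv/h(v)$. Hence some optimal covariance matrix $C$ satisfies

$$CV=\operatorname{diag}(\sigma)\,VG. \tag{4}$$

It follows that $R=\sum_i\sigma_i(\theta-h_i^2)$, which gives (3).

*Eigenvalues.* Put

$$B=\operatorname{diag}(\sigma)^{-1/2}\,C\operatorname{diag}(\sigma)^{-1/2},\qquad W=\operatorname{diag}(\sigma)^{1/2}\,V .$$

Equation (4) reads $BW=WG$. Thus the range $U$ of $W$ is invariant under $B$. Transposing gives $GW^{\mathsf T}=W^{\mathsf T}B$, and $W^{\mathsf T}$ is injective on $U$. So the eigenvalues of $B$ on $U$ are among those of $G$, counted with multiplicity.

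In the free case $U=\mathbb{R}^\ell$. In the balanced case the columns of $C$ sum to zero, so (4) gives

$$\sum_i\sigma_iv_i=0. \tag{5}$$

By affine independence, $U$ is then the orthogonal complement of the unit vector $(\sqrt{\omega_i})_i$, which lies in the kernel of $B$.

Take an orthonormal eigenbasis $(u^{(j)})$ of $U$, indexed by the corresponding eigenvalues $g_j$. Put $c_{ij}=(u^{(j)}_i)^2$, and $c_{ij}=0$ for unused $j$. Since $K_i\in\{0,1\}$, we have $B_{ii}=\pi_i(1-\pi_i)/\sigma_i=(1-\pi_i)h_i$. This proves part 1.

In the balanced case, affine independence gives $\ell\le d+1$, and $m$ is an integer because only integral coordinates were deleted. The inequality in part 2 follows from (5) and the triangle inequality for the norm $\sqrt{v^{\mathsf T}Gv}$.

If $m=1$, the rounding is a single draw. With $g=\min_jg_j$ we get $R\le\sum_i\pi_i\|v_i\|^2\le\sum_i\pi_i(\theta-h_i^2)/g$. Hence

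$$J\le\max_{h\in\mathbb{R}}\Big(\frac{\theta-h^2}g+2h-2\Big)=a(g).$$

If $m\ge2$, then (3) gives

$$J\le\theta s-m(2-\sqrt\theta)\le\theta s+2\sqrt\theta-4\le\theta s+\theta-3 .\qquad □$$

## 4 Certificates for every spectrum

**Proposition 7** (Free certificates). *For every $G\succ0$, every $(v,y)$ has a certificate of cost $\operatorname{tr}\psi(G)$ with $K_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$.*

*Proof.* Take the numbers of Lemma 6, in either case, and put $x_i=x(h_i)$. By Lemma 4(2) and Lemma 6(1),

$$\pi_ia(h_i)\le\varphi(x_i)-(1-\pi_i)h_ix_i=\sum_jc_{ij}\big(\varphi(x_i)-g_jx_i\big)+\omega_i\,a(h_i)^+ .$$

Each bracket in the sum is at most $\psi(g_j)$, which is nonnegative. Summing over $i$,

$$J\le\operatorname{tr}\psi(G)+\sum_i\omega_i\,a(h_i)^+ . \tag{6}$$

In the free case the last sum is zero. □

Fixing the number of selected points adds a cost that does not depend on the dimension.

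**Proposition 8** (Balanced certificates). *If $G\succeq g_*I$ and $\sum_iy_i$ is an integer, then $(v,y)$ has a balanced certificate of cost $\operatorname{tr}\psi(G)+\frac{25}{24}\theta$.*

*Proof.* We bound $J$ from the balanced case of Lemma 6. If $m=1$, the single-draw estimate in its proof holds with $g_*$ in place of $\min_jg_j$, so $J\le a(g_*)\le\frac{25}{24}\theta$. If all $h_i\ge g_*$, the claim follows from (6) and Lemma 4, since $\sum_i\omega_i=1$.

Suppose then that $m\ge2$ and some $h_i<g_*$. Lemma 6(1) gives $(1-\pi_i)h_i\ge(1-\omega_i)g_*$, so $\pi_i<\omega_i$. Multiplying the same inequality by $\sigma_i=\omega_is$ gives

$$\pi_i(1-\pi_i)\ge\omega_i(1-\omega_i)\,g_*s .$$

If $\omega_i\le\frac12$, this forces $g_*s\le1$. If $\omega_i>\frac12$, note that $h_i^2<\theta/4$. Lemma 6(2) then gives $\omega_i<\frac23$, so $\omega_i(1-\omega_i)>\frac29$ and $g_*s\le\frac98$.

In both cases $\theta s\le3$, because $g_*\ge3\theta/8$. Lemma 6(3) now yields $J\le\theta$. □

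For large budgets the added cost tends to zero, because one frequently selected point can absorb the changes in the total count.

**Proposition 9** (Large budgets). *Let $\theta=1$ and $G\succeq\frac38I$. Suppose that $\sum_iy_i=n\ge d(d+1)$ and $\sum_iy_i(1-h(v_i))\le d$. Then $(v,y)$ has a balanced certificate of cost $\operatorname{tr}\psi(G)+O(d^3/\sqrt n)$, with an absolute implied constant.*

*Proof.* We begin with a support reduction as in [3, Lemma 4]. Minimize $\sum_iy_i'(1-h(v_i))$ over $y'\ge0$ subject to $\sum_iy'_i=n$ and $\sum_iy_i'v_i=\sum_iy_iv_i$. A minimizing vertex has at most $d+1$ positive coordinates, and a certificate for it is also one for $y$. So assume $y$ is supported on labels $0,\dots,k$, where $k\le d$ and $y_0\ge n/(d+1)\ge d$. Then

$$\tfrac38\|v_0\|^2\le1-h(v_0)^2\le2\big(1-h(v_0)\big)\le\frac{2d(d+1)}n .$$

Apply Proposition 7 to the labels $1,\dots,k$, and set $K_0=n-\sum_{i\ge1}K_i$. The rounding constructed in Lemma 6 has $\mathbb{E}K_i=y_i$, so $\mathbb{E}K_0=y_0$. Also $|K_0-y_0|\le d$, so $K_0\ge0$.

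The error vector from the labels $i\ge1$ has norm $O(d)$, and $(K_0-y_0)v_0$ has norm $O(d^2/\sqrt n)$. Including the latter changes the squared error by $O(d^3/\sqrt n)$. □

For isotropic data a slightly larger $G$ gives a sharp cost.

**Proposition 10** (Isotropic certificates). *Let $N=d+1$, $g=Ng_*/d$ and $G=gI_d$. If $\sum_iy_i$ is an integer, then $(v,y)$ has a balanced certificate of cost $N\theta^2/8$.*

*Proof.* Again we bound $J$. Put $\Delta=gs$.

If $m=1$, then $J\le a(g)$. With $\beta=N\theta/4\le d$, direct expansion gives

$$a(g)-\frac{N\theta^2}8=-\frac{2(\beta-1)^2(d-\beta)}{d(N-\beta)}\le0 .$$

If $m\ge2$ and $\Delta\le1$, then $\theta s\le\theta/g\le8d/(3N)$. By Lemma 6(3) and the arithmetic–geometric mean inequality,

$$J\le\theta-\frac8{3N}\le\frac{N\theta^2}8 .$$

Finally let $m\ge2$ and $\Delta>1$. Then $\ell\ge3$, and Lemma 6(1) gives

$$\pi_i(1-\pi_i)=\Delta\,\omega_i(1-\omega_i).$$

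On the interval of $\omega\in[0,\frac12]$ with $\Delta\omega(1-\omega)\le\frac14$, let $f(\omega)\in[0,\frac12]$ solve $f(1-f)=\Delta\omega(1-\omega)$. Then $f\ge\omega$, and $f'=\Delta(1-2\omega)/(1-2f)>1$ in the interior. Hence

$$\gamma(\omega):=\frac{1-\omega}{1-f(\omega)}=1+\frac{f(\omega)-\omega}{1-f(\omega)}$$

is strictly increasing, and $f(\omega)=\Delta\omega\gamma(\omega)$. The distance from $\pi_i$ to the nearest integer is $f(\min(\omega_i,1-\omega_i))$.

No $\omega_i$ exceeds $\frac12$. If one did, the distance from $\pi_i$ to the integers would be

$$f\Big(\sum_{j\ne i}\omega_j\Big)>\sum_{j\ne i}f(\omega_j),$$

where the inequality uses $\ell\ge3$. This contradicts $\sum_j\pi_j\in\mathbb{Z}$, since distance to the integers is subadditive.

So $\pi_i':=f(\omega_i)\le\pi_i$, and $h_i':=g\gamma(\omega_i)=\pi_i'/\sigma_i\le h_i$. The expression $\sigma_i(\theta-2h+h^2)$ decreases for $h\in[0,1]$, which gives $\pi_ia(h_i)\le\pi_i'a(h_i')$.

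Pad the list to $N$ labels with $\omega_i=\pi_i'=0$ and $h_i'=g\gamma(0)=g\le1$. Put $x_i=x(h_i')$. Since $(1-\pi_i')h_i'=(1-\omega_i)g$ and $g(1-1/N)=g_*$, Lemma 4(2) gives

$$J\le\sum_{i=1}^N\big(\varphi(x_i)-g_*x_i\big)+g\sum_{i=1}^N\Big(\omega_i-\frac1N\Big)x_i .$$

The first sum is at most $N\psi(g_*)=N\theta^2/8$. The second is nonpositive by Chebyshev's sum inequality, because $x_i$ is a nonincreasing function of $\omega_i$ and $\sum_i\omega_i=1$. □

## 5 Proofs of the theorems

For lower bounds it suffices to use real weights and a dominated covariance.

**Lemma 11** (Padding). *If $\Sigma\succ0$ and $P$ is a finitely supported law with $\Sigma_P\preceq\Sigma$, then $q_n(P)\le Q(\Sigma,n)$.*

*Proof.* Centre $P$ and write $\Sigma-\Sigma_P=\sum_{j\le k}w_jw_j^{\mathsf T}$ with nonzero orthogonal $w_j$. Let

$$P_\varepsilon=(1-k\varepsilon^2)P+\varepsilon^2\sum_j\delta_{w_j/\varepsilon}.$$

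As $\varepsilon\to0$, its mean tends to $0$ and its covariance tends to $\Sigma$. Any $n$-point average that uses a new point has norm tending to infinity, so $q_n(P_\varepsilon)\to q_n(P)$.

By continuity, these limits persist when the weights are replaced by sufficiently close positive rationals. This gives multisets $D_\varepsilon$. The maps $\Sigma^{1/2}\Sigma_{D_\varepsilon}^{-1/2}$ make their covariance exactly $\Sigma$. These maps tend to the identity, so they change $q_n$ by a factor tending to one. □

Next, let $1\ge x_1\ge\dots\ge x_k>0$. Put

$$\Phi(\theta)=\sum_{i=1}^k\varphi_\theta(x_i),\qquad r_i=\sqrt{1-\theta+\theta x_i}.$$

The function $b_n(\theta,\Phi(\theta))$ tends to infinity as $\theta\to0$, so it has a minimizer in $(0,1]$. Since $\partial_\theta\varphi_\theta(x_i)=x_i/(2r_i)$, every minimizer satisfies

$$\theta\sum_{i=1}^k\frac{x_i}{r_i}\le2n+\Phi(\theta),\qquad\text{with equality if }\theta<1. \tag{7}$$

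Moreover $2\varphi_\theta(x_i)\le\theta x_i/r_i\le1$. Therefore

$$\Phi(\theta)\le2n,\qquad\text{and}\qquad\theta=1\ \text{ if }k<2n. \tag{8}$$

Rare distant points are the usual source of lower bounds for selection [2, 4]. Ours lie in orthogonal directions, apart from one shared coordinate that penalizes bias.

**Proposition 12** (Extremal examples). *There is a law $P$ on at most $k+1$ points of $\mathbb{R}^{k+1}$ whose ordered covariance eigenvalues are at most $1,x_1,\dots,x_k$ respectively, and for which*

$$q_n(P)\ge\min_{0<\theta\le1}b_n(\theta,\Phi(\theta)).$$

*Proof.* Take a minimizer $\theta$, write $\Phi=\Phi(\theta)$, and put

$$t=\frac{2n+\Phi}{2\theta},\qquad p_i=\frac{x_i}{2tr_i}\quad(1\le i\le k),\qquad p_0=1-\sum_{i=1}^kp_i .$$

By (7), $p_0\ge0$. If $p_0=0$, omit the label $0$. Otherwise $\theta=1$, and we set $x_0=r_0=0$. With $h_i=\theta/(1+r_i)$, every label satisfies

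$$\frac{x_i}{p_i}=2tr_i,\qquad(1-x_i)h_i=1-r_i,\qquad(1-x_i)h_i^2=\theta-2r_ih_i, \tag{9}$$

and $\sum_ix_ih_i=\Phi$. Define

$$\zeta_i=(1-x_i)(th_i-n),\qquad A=\sum_ip_i(1-x_i)(th_i-n)^2,\qquad\xi=\zeta/\sqrt A .$$

If $A=0$, then $\zeta=0$ and we take $\xi=0$. In an orthonormal basis $e_0,\dots,e_k$, give mass $p_i$ to

$$z_i=\xi_ie_0+\sqrt{x_i/p_i}\;e_i .$$

*Covariance.* For real $u_i$, the Cauchy–Schwarz inequality gives $\langle\xi,u\rangle^2\le\sum_i(1-x_i)u_i^2/p_i$. Hence

$$\Big\|\sum_iu_iz_i\Big\|^2=\langle\xi,u\rangle^2+\sum_i\frac{x_iu_i^2}{p_i}\le\sum_i\frac{u_i^2}{p_i}. \tag{10}$$

So the matrix $T=\sum_ip_iz_iz_i^{\mathsf T}$ has norm at most one. Its compression to $e_0^\perp$ is $\operatorname{diag}(x_1,\dots,x_k)$. Cauchy interlacing and $\Sigma_P\preceq T$ give the claimed eigenvalue bounds.

*Selection error.* Let $K$ be a nonnegative integer vector with sum $n$, and put $u=K-np$. In the equality in (10), use $K_i^2\ge K_i$ and $\langle\xi,u\rangle^2\ge2\langle\zeta,u\rangle-A$. This gives

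$$\Big\|\sum_iu_iz_i\Big\|^2\ge\sum_iK_i\Big(2\zeta_i+\frac{x_i}{p_i}-2nx_i\Big)-2n\sum_ip_i\zeta_i-A+n^2\sum_ip_ix_i .$$

By (9), the coefficient of every $K_i$ equals $2(t-n)$. Also

$$2n\sum_ip_i\zeta_i+A=\sum_ip_i(1-x_i)(t^2h_i^2-n^2).$$

The lower bound therefore equals

$$2nt-n^2-t^2\sum_ip_i(1-x_i)h_i^2=2nt-n^2-\theta t^2+t\Phi=n^2b_n(\theta,\Phi),$$

by (9) and (1). □

*Proof of Theorem 1.* Apply Proposition 12 to $(x_1,\dots,x_{d-1})=(\lambda_2,\dots,\lambda_d)$. After a rotation, the resulting law has covariance at most $\Sigma$. Lemma 11 gives $Q\ge\Psi$.

For the upper bound, let $\theta$ attain the minimum in $\Psi$, and put $\Phi=\sum_{i\ge2}\varphi(\lambda_i)$ and $G=\varphi'(\Sigma)$. Lemma 4(1) gives $G\succeq g_*I$ and

$$\operatorname{tr}(G\Sigma)+\operatorname{tr}\psi(G)=\sum_{i=1}^d\varphi(\lambda_i)=\Phi+\frac\theta2. \tag{11}$$

By Lemma 5 and Proposition 8, $Q\le b_n(\theta,\Phi+\kappa\theta)$ with $\kappa=\frac{37}{24}$. Since $\Phi\le2n$ by (8),

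$$Q-\Psi\le\frac\kappa n\Big(1+\frac\Phi{2n}+\frac{\kappa\theta}{4n}\Big)\le\frac\kappa n\Big(2+\frac\kappa4\Big)<\frac4n .\qquad □$$

*Proof of Theorem 2.* If $n\ge d/2$, then (8) shows that the minimizer is $\theta=1$. This gives the formula for $\Psi$, and hence the lower limit.

For the upper limit take $\theta=1$ and $G=\varphi'(\Sigma)$. By (11), $\operatorname{tr}(G\Sigma)\le S(\Sigma)\le d$. So Proposition 9 applies to the weights of Lemma 5 once $n\ge d(d+1)$, and

$$Q(\Sigma,n)\le b_n\big(1,\ S(\Sigma)+O(d^3/\sqrt n)\big).$$

Multiply by $n$ and let $n\to\infty$. □

*Proof of Theorem 3.* With $N$ and $G$ as in Proposition 10, we have $\operatorname{tr}G+N\theta^2/8=N\theta/2$. Lemma 5 therefore gives

$$M(d,n)\le\frac1\theta\Big(1+\frac{N\theta}{4n}\Big)^2-1\qquad(0<\theta\le1).$$

The choice $\theta=\min(1,4n/N)$ proves both upper bounds.

The vertices of a centred regular simplex with covariance $I_d$ satisfy $\|z_i\|^2=d$ and $\langle z_i,z_j\rangle=-1$ for $i\ne j$. Any selection has

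$$\Big\|\sum_iK_iz_i\Big\|^2=N\sum_iK_i^2-n^2\ge Nn-n^2 ,$$

which gives equality for $n\le N/4$.

For $n\ge N/4$, apply Proposition 12 with $k=d$ and all $x_i=1$. Its support spans at most $d$ affine dimensions and its covariance has norm at most one, so Lemma 11 applies with $\Sigma=I_d$. Here $\Phi(\theta)=d\theta/2$, and $b_n(\theta,d\theta/2)$ is minimized at $\theta=1$ because $n\ge d/4$. This proves the lower bound.

That lower bound, Theorem 2 and $S(I_d)=d/2$ give the limit. □

**Remark 13** (Integer cones). The constants $\Lambda_d$ come from a rounding problem with no constraint on the total count; see [4, §2]. For that problem the spectral bound has no error term. If $\alpha_i\ge0$ and $T=\sum_i\alpha_iw_iw_i^{\mathsf T}\ne0$, then some nonnegative integers $K_i$ satisfy

$$\Big\|\sum_i(K_i-\alpha_i)w_i\Big\|^2\le S(T).$$

To see this, discard the terms with $\alpha_i=0$, restrict to the range of $T$, and scale so that $\|T\|=1$. Take $\theta=1$, $G=\varphi'(T)$ and $H_i=\sqrt{(1-w_i^{\mathsf T}Gw_i)^+}$, and apply Proposition 7 to the positive weights $y_i=\alpha_iH_i$. The squared bias is at most $\sum_i\alpha_i(1-H_i)^2$. The expected squared error is therefore at most $\sum_i\alpha_i(1-H_i^2)+\operatorname{tr}\psi(G)$, which is at most $S(T)$ by (11).

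**Remark 14** (Limitations). When the effective rank is bounded, the error $4\lambda_1/n$ has the same order as $\operatorname{tr}\Sigma/n$. Theorem 1 thus does not recover the exact planar constant, and it does not determine the individual values $F(d,n)$. Lemma 6 is an existence argument, and we do not obtain a polynomial-time selection algorithm attaining the upper bounds.

## AI assistance disclosure

This paper was written by Claude, an AI system made by Anthropic. The proofs use no computer calculation. They have not been formally verified or refereed.

## References

[1] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, *Open problem: Data selection for regression tasks*, COLT 2025, Proc. Mach. Learn. Res. **291** (2025), 6225–6229.

[2] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, *Data selection for ERMs*, COLT 2025, Proc. Mach. Learn. Res. **291** (2025), 2634–2665; arXiv:2504.14572.

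[3] S. Petkov, *The planar data-selection constants $F(2,n)=2n/(2n-1)$, including $F(2,3)=6/5$ and $F(2,2)=4/3$*, preprint (2026), hexagon:2611.00511v1.

[4] E. Borodow, *The value of labels in data selection for least squares*, preprint (2026), arXiv:2611.28169.

[5] Huang, *Exact data selection: Low dimensions and budget two*, 2026; as cited in [4].

[6] Dewasurendra, *The dimension barrier in mean data selection*, 2026; as cited in [4].

[7] Qin, *Data selection for regression tasks: Exact finite values and uniform budget asymptotics for Question 1 of the COLT 2025 open problem*, 2026; as cited in [4].

[8] Mishra, *Sharp low-rank mean selection and integer-cone approximation*, 2026; as cited in [4].

[9] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, exposé V, École Polytechnique.

[10] W. Banaszczyk, *A Beck–Fiala-type theorem for Euclidean norms*, European J. Combin. **11** (1990), 497–500.

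[11] R. Tinarrage, *Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement*, preprint (2026), arXiv:2606.25854.

[12] D. Pinasco, *Small subset sums in Euclidean space: the sharp constant and its extremal families*, preprint (2026), arXiv:2611.39059.
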